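\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\def\calA{\mathcal{A}}
\def\calE{\mathcal{E}}
\def\calF{\mathcal{F}}
\def\calK{\mathcal{K}}
\def\calN{\mathcal{N}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cost{\mathrm{cost}}
\def\bal{\mathrm{bal}}
\def\vol{\mathrm{vol}}
\def\TV{\mathrm{TV}}
\def\dist{\mathrm{dist}}
\def\dmax{d_{\max}}
\def\dmin{d_{\min}}
\def\denoise{\textsf{Denoise}}
\def\hint{\textsf{Hint}}
\def\mincut{\textsf{DPMinCut}}
\def\dpcut{\textsf{DPCut}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{fact}{Fact}

\title{Node-Private Hierarchical Clustering with Nearly Optimal Additive Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
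\maketitle

\begin{abstract}
Known private approximation algorithms for hierarchical clustering protect one edge of the similarity graph. A person, however, is a vertex with all of its edges, and at that level the known guarantees are no better than those of an arbitrary tree. We give a node-level private approximation algorithm for Dasgupta's cost on arbitrary graphs. It satisfies \emph{joint} node privacy: for every vertex, the hierarchy on all the other vertices is differentially private with respect to all of that vertex's edges. For constant $\epsilon$, it runs in polynomial time, attains the best known non-private ratio $O(\sqrt{\log n})$, and has additive error $\tilde O(n^2\min\{\sqrt{\dmax},\dmax/\dmin\})$, where $\dmax$ and $\dmin$ are the largest and smallest degrees. This is $\tilde O(n^{2.5})$ on every graph. On nearly regular graphs it is $\tilde O(n^2)$, which is the worst-case price of protecting a single edge. We prove lower bounds showing that $n^2\sqrt{\dmax}$, $n^{2.5}$ and $n^2$ are each optimal up to logarithmic factors. The same error is attained under standard node privacy with $\epsilon=O(\log n)$, and in that model a logarithmic budget is necessary.
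\end{abstract}

\section{Introduction}\label{sec:intro}

Hierarchical clustering organizes a set of items into a tree, so that similar items meet near the leaves and dissimilar items meet near the root. The input is a similarity graph, and the standard measure of quality is the cost function of \citet{dasgupta}. In many uses the vertices are people and the edges are their contacts, messages or transactions.

\citet{imola} began the study of this objective under differential privacy (DP). For graphs on $n$ vertices, they showed that pure edge-level privacy forces additive error $\Omega(n^2/\epsilon)$. They also gave a polynomial-time $(\epsilon,\delta)$-DP algorithm with ratio $O(\sqrt{\log n})$ and additive error $\tilde O(n^{2.5}/\epsilon)$. Their algorithm clusters a private synthetic graph, and such graphs can now be produced with nearly optimal error \citep{elias26,liumeng}.

All of these results hide one relationship. Hiding one \emph{person} is the goal of node-level privacy, and it meets two obstacles. First, a good tree must put each vertex close to its neighbors, so the position of a vertex necessarily reveals something about its edges. Second, a vertex of degree $\Delta$ moves the objective $\Delta$ times as much as an edge does. Running an optimal edge-private algorithm with parameter $\epsilon/\Delta$ gives additive error of order $n^2\Delta/\epsilon$, which exceeds the cost of every tree.

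The first obstacle has a standard remedy, namely joint privacy \citep{kearns}. In our setting it exempts only the vertex's own position. Suppose that every user is told their own place in the hierarchy, and that all users except $v$ pool what they were told. Joint privacy requires this information to have nearly the same distribution whatever the edges of $v$ are. The second obstacle is unaffected by this relaxation, and it is the subject of this paper. We determine, up to logarithmic factors, how much accuracy must be given up so that no person noticeably influences how everyone else is clustered.

\paragraph{Main contributions}
We describe the results for constant $\epsilon$ and inverse-polynomial $\delta$.

First, in Section~\ref{sec:lower} we show that joint node privacy forces additive error $\Omega(n^2\sqrt{\Delta})$ on graphs of maximum degree $\Delta$, even for approximation ratios as large as $o(n/\Delta)$. For polylogarithmic ratios the worst-case error is therefore $\tilde\Omega(n^{2.5})$. This separates node privacy from edge privacy by a polynomial factor.

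Second, in Section~\ref{sec:alg} we prove our main result, a polynomial-time algorithm that matches this bound. It has ratio $O(\sqrt{\log n})$ and additive error
\[
\tilde O\Big(n^2\cdot\min\Big\{\sqrt{\dmax},\ \frac{\dmax}{\dmin}\Big\}\Big).
\]
The algorithm is private on every graph, is not told the degrees, and is also edge-private in the usual sense. On unweighted graphs it thus attains the $\tilde O(n^{2.5})$ guarantee of \citet{imola} under a strictly stronger privacy requirement. When all degrees are within a polylogarithmic factor of each other, the error drops to $\tilde O(n^2)$, however large the degrees are. Along the way we obtain node-private algorithms for balanced cut and for minimum cut with vertex costs.

Third, we show that the same error can be attained under \emph{standard} node privacy, where the whole tree is published, with $\epsilon=O(\log n)$. We also show that a logarithmic budget is needed. A logarithmic privacy scale was recently identified for stochastic block models \citep{klopp,marchis2}; our result needs no generative model.

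The algorithm rests on one idea. We regularize each optimization problem only lightly, so that its solution can be released only under noise far larger than the solution itself. Good solutions vary slowly along edges, so a vertex can recover its own value by averaging many noisy values near it. A high degree then helps in decoding as much as it hurts in sensitivity. Two things are needed to make this work. One is an averaging rule that no vertex of high degree can dominate. The other is a way to round to a sharp cut when only such coarse estimates can be passed between steps.

Our bounds are not tight in $\epsilon$, nor for intermediate values of $\dmax/\dmin$. We state these gaps in Section~\ref{sec:conclusion}.

\section{Related Work}\label{sec:related}

\paragraph{Hierarchical clustering}
The best known ratio for Dasgupta's cost is $O(\sqrt{\log n})$ \citep{charikar,ckmm}. It is obtained by recursive use of the algorithm of \citet{arv}. After \citet{imola}, private hierarchical clustering was studied by \citet{deng} when only the edge weights are private, and by \citet{ipr} from the side of lower bounds. These works protect single edges or their weights.

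\paragraph{Cuts under edge privacy}
A line of work \citep{elias20,aamand,fan,elias26,liumeng} has brought the additive error of polynomial-time cut release down to $\tilde O(n/\epsilon)$, when a small multiplicative error is allowed. \citet{dmn} give a private minimum $s$-$t$ cut algorithm with additive error $O(n/\epsilon)$. We borrow from \citet{elias20} the idea of regularizing a semidefinite program by a log-determinant and releasing a Gaussian sample from its solution. A log-determinant regularizer is also used by \citet{elias26}.

\paragraph{Node privacy}
Node-private algorithms have mostly been designed for statistics such as subgraph counts \citep{knrs,bbds} and for parameters of random graph models \citep{bcs}. \citet{chen} point to the first obstacle above as a reason to study community recovery under edge privacy. The closest work to ours concerns node-private recovery in the stochastic block model \citep{klopp,marchis1,marchis2}. There, $\epsilon=\Theta(\log n)$ is necessary and sufficient for exact recovery with polynomially small failure probability. Those accuracy guarantees rely on the block model. We know of no earlier non-trivial node-private guarantee for Dasgupta's cost, or for balanced cut, on worst-case graphs.

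\paragraph{Joint privacy and lower bounds}
Joint privacy was defined by \citet{kearns}. It is the usual notion for problems in which each participant receives part of the output, such as matchings and allocations \citep{hsu}. Our lower bound uses the fingerprinting method \citep{tardos,buv}, with padded and permuted columns as in \citet{buv} and \citet{ptu}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Hierarchical Clustering}
The input is a simple unweighted graph $G=(V,E)$ with $V=[n]$. A hierarchical clustering is a rooted binary tree $T$ whose leaves are $V$. Let $|T[u\wedge w]|$ be the number of leaves below the lowest common ancestor of $u$ and $w$. Dasgupta's cost is
\[
\cost_G(T)=\sum_{uw\in E}|T[u\wedge w]|,\qquad \cost^*_G=\min_T\cost_G(T).
\]
We write $T-v$ for the tree obtained by removing the leaf $v$ and contracting its parent.

\paragraph{Additional notation}
The degree of $u$ is $d_u$, and $\vol_k(G)=\sum_{u:\,d_u\le k}d_u$. We let $\bal(G)$ be the smallest size of a cut with at least a third of the vertices on each side. For $x\in\R^V$, put
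\[
\TV(x)=\sum_{uw\in E}|x_u-x_w|,\qquad Q(x)=\sum_{uw\in E}(x_u-x_w)^2 .
\]
We write $[t]_a$ for the point of $[-a,a]$ nearest to $t$. The notation $\tilde O$ hides powers of $\log(n/\delta)$. ``With high probability'' means with probability $1-n^{-\omega(1)}$. We assume that $n$ exceeds an absolute constant.

\subsection{Differential Privacy}
Random variables $Y,Y'$ are \emph{$(\epsilon,\delta)$-close} if $\Pr[Y\in S]\le e^\epsilon\Pr[Y'\in S]+\delta$ for all $S$, and the same holds with $Y$ and $Y'$ exchanged. Two graphs \emph{differ at $v$} if they agree on all pairs not containing $v$.

\begin{defn}
A hierarchical clustering algorithm $\calA$ is
\begin{itemize}
\item \emph{$(\epsilon,\delta)$-edge DP} if $\calA(G)$ and $\calA(G')$ are $(\epsilon,\delta)$-close whenever $G,G'$ differ in one edge;
\item \emph{$(\epsilon,\delta)$-node DP} if $\calA(G)$ and $\calA(G')$ are $(\epsilon,\delta)$-close whenever $G,G'$ differ at a vertex;
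\item \emph{$(\epsilon,\delta)$-jointly node DP} if $\calA(G)-v$ and $\calA(G')-v$ are $(\epsilon,\delta)$-close whenever $G,G'$ differ at $v$.
\end{itemize}
\end{defn}

We use post-processing, group privacy, basic composition and the Gaussian mechanism as stated by \citet{dworkroth}. As is customary, we describe algorithms with exact Gaussian samples and exact solutions of convex programs. The one program we use that cannot be solved exactly only determines the covariance of a Gaussian. Solving it to polynomially many bits changes that Gaussian by an exponentially small amount in total variation.

\section{Lower Bounds}\label{sec:lower}

We first record why a vertex's own position has to be exempted when $\epsilon$ is constant. The proof appears in Appendix~\ref{app:lower}.

\begin{fact}\label{fact:standard}
Let $\Delta\ge1$, let $\Delta+1$ divide $n$, and let $\calA$ be $(\epsilon,\delta)$-node DP with $\delta\le e^{-\epsilon}/8$. There is a $\Delta$-regular graph with $\cost_G^*\le n\Delta^2$ and $\E[\cost_G(\calA(G))]\ge e^{-2\epsilon}n^2\Delta/16$.
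\end{fact}

Taking $\Delta$ of order $n^{0.6}$ shows that a node DP algorithm with polylogarithmic ratio, additive error $\tilde O(n^{2.5})$ and $\delta\le1/n$ must have $\epsilon=\Omega(\log n)$. This argument does not apply to joint privacy. The obstruction there is the influence of a few hubs on the positions of many other vertices.

\begin{thm}\label{thm:lower}
There is a constant $C$ for which the following holds. Let $d\ge0$ be an integer, $C(d+1)\le\Delta\le n/C$, $\Delta^{-1/2}\le\epsilon\le1$ and $\delta\le n^{-2}$. Put $H=\frac1\epsilon\sqrt{\Delta/(d+1)}$. For every $(\epsilon,\delta)$-jointly node DP algorithm $\calA$, there is a graph $G$ with all degrees in $[d,\Delta]$ such that
\[
\cost_G^*=O(n\Delta H+nd^2)\qquad\text{and}\qquad \E[\cost_G(\calA(G))]=\Omega(n^2H).
\]
\end{thm}

With $d=0$, an algorithm with ratio $\alpha=o(n/\Delta)$ must have additive error $\Omega(n^2\sqrt\Delta/\epsilon)$. Choosing $\Delta$ to be a small constant times $n/\alpha$ gives $\Omega(n^{2.5}/(\epsilon\sqrt\alpha))$. With $d=\Theta(\Delta)$ and $\alpha\Delta^2=o(n)$, the error is $\Omega(n^2/\epsilon)$ even on nearly regular graphs.

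\subsection{Proof of Theorem~\ref{thm:lower}}

We may take $\delta=n^{-2}$. Let $q=d+1$, $L=\lfloor\Delta/(2q)\rfloor-1$ and $h=\lfloor\sqrt L/(50\epsilon)\rfloor$. For $C$ large we have $h=\Theta(H)$ and $1\le h\le\Delta/50$.

\paragraph{The graphs}
Take $\lfloor n/(2\Delta)\rfloor$ independent blocks. A block has $h$ \emph{hubs}, $L+1$ cliques of size $q$ numbered $0,\dots,L$, and one more clique of size $q$ that is joined to all its hubs. For each numbered clique $j$ draw a bias $p_j$. With probability $\frac12$ it equals $1$. Otherwise it has density $1/(\pi\sqrt{p(1-p)})$ on $(0,1)$. Draw independent bits $c_{ij}$ with mean $p_j$, and join hub $i$ to all of clique $j$ if $c_{ij}=1$.

A block has at most $\Delta$ vertices. Divide the remaining vertices into isolated cliques of size $q$, except for one whose size lies in $[q,2q)$. At least $n/3$ vertices then lie in isolated cliques of size exactly $q$. Finally, name the vertices by a uniformly random permutation.

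All degrees lie in $[d,\Delta]$. Consider a tree in which every block and every clique is a subtree. It pays at most $\Delta$ for each of at most $hn$ hub edges, and at most $2q$ for each of $O(nd)$ clique edges. This gives the bound on $\cost^*_G$.

\paragraph{A cheap tree reveals the columns}
Let $T=\calA(G)$, and call an edge $uw$ \emph{long} if $|T[u\wedge w]|>n/10$. Consider the pairs formed by a hub and a vertex of a numbered clique in its block. There are $\Omega(hn)$ of them, and by symmetry each is a long edge with the same probability $\beta$. If $\beta>1/80$, the expected cost is $\Omega(hn^2)$, and some graph in the support proves the theorem. So suppose that $\beta\le1/80$.

Fix one block and condition on $p_0=1$ from now on. Let $r_j$ be the first vertex of clique $j$, in the order before renaming. Say that a vertex is \emph{near} $r_0$ if their lowest common ancestor has at most $n/10$ non-hub leaves. For $j\ge1$, let $f_j$ indicate that $r_j$ is near $r_0$. The vector $f$ is a function of $T-i$ for every hub $i$. Let $g(p)=\E[f_j\mid p_j=p]$, which is a polynomial in $p$ and does not depend on $j$.

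If $p_j=0$, then clique $j$ is isolated. Because of the random renaming, all vertices in isolated cliques of size $q$ are equally likely to be near $r_0$. At most $n/10$ of them are near it, so $g(0)\le0.3$.

If $p_j=1$ and $f_j=0$, then one of the two edges joining the first hub to $r_0$ and $r_j$ is long. The event $p_0=p_j=1$ has unconditional probability $\frac14$. Hence $1-g(1)\le 8\beta\le0.1$.

\paragraph{Tracing a hub}
Define
\[
S_i=\sum_{j\ge1:\ p_j<1}f_j\,\frac{c_{ij}-p_j}{\sqrt{p_j(1-p_j)}}.
\]
Differentiating the law of column $j$ gives $\E[f_j\sum_i(c_{ij}-p)\mid p_j=p]=p(1-p)g'(p)$. Therefore
\begin{equation}\label{eq:trace}
\sum_{i=1}^h\E S_i=\frac L{2\pi}\int_0^1g'(p)\,dp\ge\frac{0.6L}{2\pi}>\frac L{11}.
\end{equation}

Let $S_i'$ be the same sum, with $f$ computed from a graph in which the edges of hub $i$ have been redrawn. Given the biases, this new $f$ is independent of the original bits $c_{ij}$ of hub $i$. So $\E S_i'=0$ and $\E S_i'^2\le L$. Also $\E S_i^2\le L^2$, and joint privacy implies that $S_i$ and $S_i'$ are $(\epsilon,\delta)$-close. We integrate the two tails, using closeness up to $L/\sqrt\delta$ and Chebyshev's inequality beyond that point. This yields
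\[
\E S_i\le(e^\epsilon-e^{-\epsilon})\,\E\max\{S_i',0\}+4L\sqrt\delta\le1.2\,\epsilon\sqrt L+4L/n .
\]
The sum over the $h$ hubs is at most $0.04L$, which contradicts \eqref{eq:trace}. \qed

\section{Algorithms for Node-Private Hierarchical Clustering}\label{sec:alg}

This section proves our main theorem.

\begin{thm}\label{thm:main}
Let $0<\epsilon\le1$ and $0<\delta<\frac12$. There is an algorithm, running in time polynomial in $n$ and $\log\frac1\delta$, that is both $(\epsilon,\delta)$-jointly node DP and $(\epsilon,\delta)$-edge DP. On every graph $G$ its output $T$ satisfies
\[
\E[\cost_G(T)]\le O(\sqrt{\log n})\,\cost^*_G+\tilde O\left(n^2\min\left\{\frac{\sqrt{\dmax}}{\epsilon^2},\ \frac{\dmax}{\epsilon^4\,\dmin}\right\}\right).
\]
\end{thm}

\begin{coro}\label{cor:standard}
There is a polynomial-time $(O(\log n),\delta)$-node DP algorithm with ratio $O(\sqrt{\log n})$ and additive error $\tilde O(n^2\min\{\sqrt{\dmax},\dmax/\dmin\})$.
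\end{coro}

In any tree, the $i$th closest neighbor of a vertex meets it in a subtree with more than $i$ leaves. Hence $\cost_G^*\ge\frac14\sum_ud_u^2$. For constant $\epsilon$, both guarantees are thus purely multiplicative once the average degree exceeds $n^{3/4}$ by a polylogarithmic factor. For nearly regular graphs, $\sqrt n$ takes the place of $n^{3/4}$.

Section~\ref{sec:rounds} sets up the privacy accounting, and Section~\ref{sec:denoise} gives the averaging rule. Section~\ref{sec:hint} releases a noisy projection of a semidefinite solution. Section~\ref{sec:mincut} computes minimum cuts. Sections~\ref{sec:cut} and~\ref{sec:tree} combine these into a balanced cut and then a tree. Proofs not given here appear in Appendix~\ref{app:alg}.

\subsection{Stable Rounds}\label{sec:rounds}

The algorithm runs for $O(\log^8n)$ rounds. We set $\epsilon_0=\epsilon/\ln^9n$, $\delta_0=\delta/\ln^9n$ and
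\[
\Lambda=\ln n,\qquad \rho=\frac{\ln^2(n/\delta_0)}{\epsilon_0}=\tilde O(1/\epsilon),\qquad R=\lceil\log_2n\rceil+1 .
\]

A \emph{state} consists of a graph on a subset of $[n]$, a public string, and a \emph{note} for each vertex. A \emph{round} reads the state and appends data to the public string and to the notes. A round may have preconditions. Ours are upper bounds on degrees or on the number of vertices, so they survive the deletion of a vertex or an edge. The algorithm will meet them with probability one.

\begin{defn}\label{def:stable}
A round is \emph{stable} if the following hold for every state $I$ that meets its preconditions.
\begin{enumerate}
\item For every vertex $v$, the output on $I$ with the note of $v$ erased is $(\epsilon_0,\delta_0)$-close to the output on $I-v$.
\item For every edge $e$, the outputs on $I$ and $I-e$ are $(\epsilon_0,\delta_0)$-close.
\end{enumerate}
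\end{defn}

The note of $v$ may reveal a great deal about $v$, and later rounds read it. This is why the definition ranges over all values of that note. Running a stable round on several disjoint induced subgraphs at once is again stable, provided that the subgraph containing a vertex is determined by its own note and the public string.

\begin{lem}\label{lem:compose}
Suppose an algorithm starts with empty notes and runs $k$ stable rounds, each chosen as a function of the public string. On graphs that differ at $v$, the public string together with the notes of all other vertices is $(2k\epsilon_0,4k\delta_0)$-close. On graphs that differ in one edge, the same holds with all notes included.
\end{lem}

Consider a vector computed from the state. It has at most $n$ coordinates, and each is destined either for the public string or for the note of one vertex. It has \emph{sensitivity $B$} if it moves by at most $B$ in Euclidean norm under either deletion in Definition~\ref{def:stable}, not counting the coordinates of a deleted vertex.

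\begin{lem}\label{lem:gauss}
\begin{enumerate}
\item[(a)] If a vector has sensitivity $B$, then adding independent $\calN(0,s)$ noise with $s\ge\rho^2B^2$ is a stable round. There is also a stable round, which we call a \emph{release}, that always reports every coordinate with error at most $\rho B$.
\item[(b)] Let $\Sigma,\Sigma'\succ0$, and suppose the eigenvalues $\lambda_i$ of $\Sigma^{-1}\Sigma'$ satisfy $\sum_i(\lambda_i-1-\ln\lambda_i)\le\rho^{-2}$. Then $\calN(0,\Sigma)$ and $\calN(0,\Sigma')$ are $(\epsilon_0,\delta_0)$-close.
\end{enumerate}
\end{lem}

\subsection{Decoding a Noisy Signal}\label{sec:denoise}

In Sections~\ref{sec:denoise}--\ref{sec:mincut}, $G=(V,E)$ has $m\le n$ vertices. The preconditions are $m\le N$ and $\dmax\le\Delta$ for public numbers $N$ and $\Delta$. A pair of powers of two $(\Delta,D)$ is \emph{admissible} if $\rho^2\Lambda^4\sqrt\Delta\le D\le\Delta$. Fix such a pair and set
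\[
s=\frac D{\rho^2\Lambda^6},\qquad \tau=\frac{16\rho^2\Delta}s=\frac{16\rho^4\Lambda^6\Delta}D .
\]
Here $s$ is the variance of the noise that we can decode, and $\tau$ is the strength of the regularization. Admissibility implies $D\ge\rho^4\Lambda^8$, $s\ge2\rho^2$ and $\tau\ge1$.

We first sort the vertices by degree. The degree vector has sensitivity $\sqrt\Delta$, so we can release estimates $\hat d_u$ to the notes with error at most $D/4$. The \emph{class} $k_u$ of $u$ is the least power of two that is at least $\max\{D,\hat d_u+D/4\}$. We call $u$ \emph{heavy} if $k_u>D$. Then
\begin{equation}\label{eq:class}
d_u\le k_u\le2d_u+D\ \text{ for all }u,\qquad d_u>D/2\ \text{ and }\ k_u\le4d_u\ \text{ for heavy }u .
\end{equation}
From here on, $d_u\le k_u$ is a further precondition.

Suppose each note holds $z_u=x_u+\calN(0,s)$, where $x$ varies slowly along edges. Averaging $z$ over the neighbors of a heavy vertex would be accurate but not private: the noise of one hub would shift the estimates of up to $\Delta$ vertices together. In Algorithm~\ref{alg:denoise}, a vertex $w$ therefore passes a different value to each class $k$. If $w$ has far fewer than $k$ neighbors in that class, it passes essentially $z_w$. If it has far more, it passes essentially the average over those neighbors.

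\begin{algorithm}[h]
\caption{$\denoise(z)$}\label{alg:denoise}
\begin{algorithmic}
\STATE Replace every $z_u$ by $[z_u]_Z$, where $Z=\Lambda\sqrt s$.
\STATE For each vertex $w$ and class $k>D$, let $\Gamma_k(w)$ be the neighbors of $w$ in class $k$, let $n_{w,k}=|\Gamma_k(w)|$, and set
\[
a_{w,k}=\frac{k\,z_w}{k+n_{w,k}}+\left[\frac{\sum_{u\in\Gamma_k(w)}z_u}{k+n_{w,k}}\right]_\Lambda .
\]
\STATE For each heavy $u$, set $b_u=\left[\dfrac{\sum_{w:\,uw\in E}a_{w,k_u}}{\max\{d_u,k_u/4\}}\right]_\Lambda$.
\STATE Release $b$ to the notes, using the sensitivity bound $31/(\rho\Lambda^2)$.
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:denoise}
\emph{(Privacy)} \denoise{} is stable, whatever the values $z_u$ are.

\emph{(Utility)} Let $\|x\|_\infty\le\Lambda/2$ and $z=x+\calN(0,sI)$. There are numbers $\bar x_u$, depending only on $x$, the graph and the classes, such that
\[
\sum_{u\text{ heavy}}d_u(\bar x_u-x_u)^2\le8\,Q(x).
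\]
With high probability, the output $\hat x$ satisfies $|\hat x_u-\bar x_u|\le1/128$ for all heavy $u$.
\end{lem}

\begin{proof}
\emph{Privacy.} For $q,q'>0$ we have
\[
\big|[p/q]_\Lambda-[p'/q']_\Lambda\big|\le\frac{|p-p'|+\Lambda|q-q'|}{\min\{q,q'\}}.
\]
Deleting $v$ has two effects on the other coordinates of $b$.

First, each $u\in\Gamma_k(v)$ loses the term $a_{v,k}$, and its denominator changes by at most one. This moves $b_u$ by at most
\[
\frac4k(|a_{v,k}|+\Lambda)\le\frac{4Z}{k+n_{v,k}}+\frac{8\Lambda}k .
\]
Since $n_{v,k}/(k+n_{v,k})^2\le1/(4k)$, the squares of these changes sum to at most
\[
\sum_{k=2D,4D,\dots}\left(\frac{8Z^2}k+\frac{128\Lambda^2n_{v,k}}{D^2}\right)\le\frac{8Z^2}D+\frac{128\Lambda^2\Delta}{D^2}.
\]

Second, if $v$ is heavy with class $k$, then $a_{w,k}$ changes for each of the $d_v\le k$ neighbors $w$ of $v$. Write $n'_w=n_{w,k}-1$. The change is at most $3Z/(k+n'_w)$. It reaches $n'_w$ other vertices, each with a factor of at most $4/k$. The resulting change of $b$ is at most $12Z/k$ in each coordinate and at most $12Z$ in $\ell_1$ norm. So its Euclidean norm is at most $12Z/\sqrt D$.

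In total, $b$ moves by at most $15Z/\sqrt D+12\Lambda\sqrt\Delta/D$. Deleting one edge $vv'$ causes some of the changes listed above for $v$ and some of those for $v'$, so it moves $b$ by at most twice as much. Since $Z/\sqrt D=1/(\rho\Lambda^2)$ and $\Lambda\sqrt\Delta/D\le1/(\rho^2\Lambda^3)$, the sensitivity is at most $31/(\rho\Lambda^2)$.

\emph{Utility.} By \eqref{eq:class}, the denominator of $b_u$ is $d_u$. Without clipping we would have $b=Pz$, where $P$ is non-negative with unit row sums. The entries of row $u$ are at most $1/d_u+1/k_u\le3/D$. Put $\bar x=Px$. The noise in $(Pz)_u$, and in each clipped average inside $a_{w,k}$, is Gaussian with variance at most $3s/D\le\Lambda^{-6}$. So with high probability no clipping occurs and $|b_u-\bar x_u|\le\Lambda^{-2}$. The release adds at most $31\Lambda^{-2}$.

Let $\bar a_{w,k}$ be the unclipped value of $a_{w,k}$ at $z=x$. By Jensen's inequality,
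\[
n_{w,k}(\bar a_{w,k}-x_w)^2\le\sum_{u\in\Gamma_k(w)}(x_u-x_w)^2 .
\]
Using Jensen's inequality again,
\[
\sum_{u\text{ heavy}}d_u(\bar x_u-x_u)^2\le\sum_{u\text{ heavy}}\ \sum_{w:\,uw\in E}\Big(2(x_w-x_u)^2+2(\bar a_{w,k_u}-x_w)^2\Big)\le4Q(x)+4Q(x).\qedhere
\]
\end{proof}

\subsection{A Noisy Projection of the Semidefinite Solution}\label{sec:hint}

For a matrix $X$ indexed by $V$, let $\dist_X(u,w)=X_{uu}+X_{ww}-2X_{uw}$. Let $\calK_V$ be the convex set of all $X\succeq0$ with diagonal at most $1$ for which $\dist_X$ satisfies the triangle inequality. For a public number $0<\phi\le\Delta$, the round $\hint(\phi)$ finds the minimizer $X\in\calK_V$ of
\[
J(X)=\sum_{uw\in E}\dist_X(u,w)-\frac\phi N\sum_{\{u,w\}\subseteq V}\dist_X(u,w)-\tau s\ln\det(I+X/s).
\]
It then draws $y\sim\calN(0,X)$ and writes $z=y+\calN(0,sI)$ to the notes. The last term of $J$ has the large coefficient $\tau s=16\rho^2\Delta$, yet it lies between $-\tau m$ and $0$.

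\begin{lem}\label{lem:hint}
\emph{(Privacy)} \hint{} is stable.

\emph{(Utility)} If $m\ge0.9N$ and $\phi\ge8(\bal(G)/m+\tau)$, then
\[
\sum_{uw\in E}\dist_X(u,w)\le\phi m\qquad\text{and}\qquad\sum_{\{u,w\}}\dist_X(u,w)\ge m^2/4 .
\]
\end{lem}

\begin{proof}
Let $J^0$ and $X^0$ be the objective and its minimizer after $v$ is deleted. For $Y\in\calK_V$, let $Y_{-v}$ be its restriction to $V-v$. The ratio $\det(I+Y/s)/\det(I+Y_{-v}/s)$ is a Schur complement and lies in $[1,1+1/s]$. Hence
\[
-4\phi-\tau\le J(Y)-J^0(Y_{-v})\le4\Delta .
\]
We can extend $X^0$ to a member of $\calK_V$ by letting $v$ copy another vertex. Comparing $X$ with this extension gives $J^0(X_{-v})-J^0(X^0)\le8\Delta+\tau$.

The function $J^0$ is linear apart from the log-determinant. First-order optimality of $X^0$ therefore gives
\[
J^0(X_{-v})-J^0(X^0)\ge\tau s\sum_i(\lambda_i-1-\ln\lambda_i),
\]
where the $\lambda_i$ are the eigenvalues of $(sI+X^0)^{-1}(sI+X_{-v})$. So the sum is at most $\frac1{2\rho^2}+\frac1s\le\rho^{-2}$, and Lemma~\ref{lem:gauss}(b) applies. Deleting an edge changes $J$ by an amount in $[0,4]$, and the same argument applies to the full matrices.

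For utility, let $\sigma\in\{\pm1\}^V$ attain $\bal(G)$. Then
\[
J(\sigma\sigma^\top)\le4\bal(G)-\frac{4\phi}N\cdot\frac{2m^2}9\le4\bal(G)-0.8\phi m .
\]
The first two terms of $J(X)$ thus sum to at most $4\bal(G)-0.8\phi m+\tau m\le-\phi m/4$. Both claims follow, because $\sum_{\{u,w\}}\dist_X(u,w)\le m^2$ and $m\le N$.
\end{proof}

We use the structure theorem of \citet{arv} in the following form. Appendix~\ref{app:arv} includes a proof for completeness.

\begin{lem}\label{lem:arv}
For each $\gamma\in(0,1)$ there is a constant $C_\gamma$ with the following property. Let $X\in\calK_V$ and $y\sim\calN(0,X)$. With probability at least $1-\gamma$, there is $f\in\R^V$ such that $|f_u-f_w|\le C_\gamma\sqrt{\ln n}\,\dist_X(u,w)$ for all $u,w$, and $|f_u-y_u|\le1/64$ for all but $\gamma m$ vertices.
\end{lem}

\subsection{Private Minimum Cuts}\label{sec:mincut}

A level set of $f$ is a good cut. We cannot output it, since a small change in $f$ can carry many vertices across the threshold. We cannot threshold the decoded vector either, since it has only constant precision. We will instead use the decoded vector to pose a minimum cut problem, which we now show how to solve.

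Suppose the note of each $u$ contains a non-negative affine function $\ell_u$ on $[0,1]$. Let
\[
\calE(x)=\TV(x)+\sum_u\ell_u(x_u),\qquad x\in[0,1]^V .
\]
Algorithm~\ref{alg:mincut} keeps a label $\sigma_u\in\{0,1\}$ in each note. It charges the next solution for disagreeing with these labels, and it doubles the degree-dependent part of the charge in every iteration. A random shift $\theta$ makes the solution integral on all but a small part of the graph. Decoding errors in iteration $i$ cost only $O(2^{i-R})$ times the current value, so they form a geometric series.

\begin{algorithm}[h]
\caption{$\mincut(\calE)$}\label{alg:mincut}
\begin{algorithmic}
\STATE $\sigma\gets0$.
\FOR{$i=0,\dots,R-1$}
\STATE Set $\mu_u=R^2\tau+2^{i-R}k_u$ for heavy $u$, and $\mu_u=R^2\tau$ otherwise.
\STATE Draw a public $\theta$ uniformly from $[0,1/R]$.
\STATE Let $x\in[0,1]^V$ minimize $\calE(x)+\sum_u\mu_u\big(|x_u-\sigma_u|-\theta x_u+\frac{x_u^2}{2R^2}\big)$.
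\STATE Write $z=x+\calN(0,sI)$ to the notes, and let $\hat x=\denoise(z)$.
\STATE For each heavy $u$, set $\sigma_u=1$ if $\hat x_u\ge\frac12$ and $\sigma_u=0$ otherwise.
\ENDFOR
\RETURN $\sigma$
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:mincut}
\emph{(Privacy)} \mincut{} consists of $O(\log n)$ stable rounds.

\emph{(Utility)} For an absolute constant $C_1$, its output satisfies
\[
\E\min_{x\in[0,1]^V}\Big(\calE(x)+\sum_ud_u|x_u-\sigma_u|\Big)\le C_1\big(\min\calE+R^3\tau m+\vol_D(G)\big).
\]
\end{lem}

The minimum on the left is at least $\TV(\sigma)$, which is the size of the cut $\sigma$.

\begin{proof}
\emph{Privacy.} Let $J^0$ and $x^0$ be the objective and its minimizer after $v$ is deleted. The full objective is the sum of $J^0(x_{-v})$, a function of $x_v$ alone, and a term in $[0,\Delta]$. Comparing $x$ with $(x^0,x_v)$ gives $J^0(x_{-v})\le J^0(x^0)+\Delta$. Since $J^0$ is $\tau$-strongly convex,
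\[
\|x_{-v}-x^0\|^2\le2\Delta/\tau\le s/\rho^2 .
\]
Deleting an edge is handled in the same way. Now apply Lemmas~\ref{lem:gauss}(a) and~\ref{lem:denoise}.

\emph{Utility.} At the start of iteration $i$, let $\calF(x)=\calE(x)+\sum_u\mu_u|x_u-\sigma_u|$ and $M_i=\min\calF$. Define $M_R$ in the same way from the final labels, with $i=R$ in the weights. We identify sets with their indicator vectors. On the cube, $\calF$ is $\TV$ plus an affine function. Hence it is submodular on sets, and
\[
\calF(x)=\int_0^1\calF(\{x>t\})\,dt .
\]

We use the classical link between such problems and parametric minimum cuts \citep{ggt,hochbaum}. Let $S(\lambda)$ minimize $\calF(S)-\lambda\mu(S)$. By submodularity and $\mu>0$, these sets increase with $\lambda$. The objective in iteration $i$ equals
\[
\int_0^1\Big(\calF(\{x>t\})-(\theta-t/R^2)\,\mu(\{x>t\})\Big)dt .
\]
So its unique minimizer is $x=\int_0^1S(\theta-t/R^2)\,dt$.

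Every set $S$ satisfies $|\mu(S)-\mu(\sigma)|\le\calF(S)$. For $|\lambda|\le1/R$, this gives
\[
\calF(S(\lambda))\le\frac{1+|\lambda|}{1-|\lambda|}\,M_i\le(1+3/R)M_i .
\]
In particular, $\TV(x)\le\calE(x)\le(1+3/R)M_i$.

Let $F=\{u:0<x_u<1\}$. A vertex lies in $F$ only if the value of $\lambda$ at which it enters $S(\lambda)$ lies in $(\theta-R^{-2},\theta)$. This has probability at most $1/R$, and it is possible only for vertices of $S(1/R)\setminus S(-1/R)$. Each of these two sets differs from $\sigma$ in $\mu$-weight at most $(1+3/R)M_i$. Hence $\E\mu(F)\le3M_i/R$.

Let $\sigma'$ be the new labels, and assume that \denoise{} succeeds. If $u\notin F$ is heavy and $\sigma'_u\ne x_u$, then $|\bar x_u-x_u|\ge\frac14$. By Lemma~\ref{lem:denoise} and \eqref{eq:class}, the classes $k_u$ of these vertices sum to at most $4\cdot16\cdot8\,Q(x)\le512\,\TV(x)$. Evaluating the next function $\calF$ at $x$ gives
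\[
M_{i+1}\le\calE(x)+R^2\tau m+2\mu(F)+2^{i+1-R}\cdot512\,\TV(x).
\]
A failure of \denoise{} adds $O(n^2)$ to this bound and has negligible probability. Conditioned on the past, therefore,
\[
\E M_{i+1}\le\Big((1+3/R)(1+2^{10+i-R})+6/R\Big)M_i+R^2\tau m+1 .
\]
The product of these factors over $i<R$ is bounded by an absolute constant. Moreover $M_0\le\min\calE+R^2\tau m+2m$. Thus $\E M_R=O(\min\calE+R^3\tau m)$. Finally, when $i=R$ every heavy vertex has $\mu_u\ge d_u$, and the other vertices have total degree at most $\vol_D(G)$.
\end{proof}

\subsection{Private Balanced Cuts}\label{sec:cut}

Let $c_0=1/20000$, and fix the constant $\gamma=c_0/(4+10C_1)$. Algorithm~\ref{alg:cut} tries all values of the parameters, produces candidate cuts for each, and selects one of them. It enforces the degree bound $\Delta$ by discarding vertices, halving $\Delta$ at each step. Each note records the side of its vertex in each candidate. Discarded vertices go on side $0$.

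\begin{algorithm}[h]
\caption{$\dpcut(G)$, for a graph on $m\le n$ vertices}\label{alg:cut}
\begin{algorithmic}
\STATE Release $m$ publicly and add $\rho$, obtaining $N\in[m,m+2\rho]$. If $N\le\rho\Lambda^2$, stop.
\STATE Add a uniformly random cut to the candidates. Set $G'\gets G$.
\FOR{$\Delta=2^R,2^{R-1},\dots$, as long as $\Delta\ge\rho^4\Lambda^8$}
\FOR{each $D$ such that $(\Delta,D)$ is admissible}
\STATE Compute the classes $k_u$ in $G'$.
\STATE For each power of two $k\le4\Delta$, add a uniformly random subset of $\{u:k_u\le k\}$ as a candidate.
\FOR{all powers of two $\phi,\psi\in[1,\Delta]$, repeating each pair $\lceil\Lambda^2\rceil$ times}
\STATE On $G'$, let $\hat y=\denoise(\hint(\phi))$. Draw a public $t$ uniformly from $\frac1{16}\mathbb Z\cap[-4,4]$.
\STATE Let $A_0=\{u\text{ heavy}:\hat y_u\le t+\frac1{64}\}$ and $A_1=\{u\text{ heavy}:\hat y_u\ge t+\frac{11}{64}\}$.
\STATE Let $\calE(x)=\TV(x)+\frac\psi\gamma\big(\sum_{u\in A_0}x_u+\sum_{u\in A_1}(1-x_u)\big)$ on $G'$.
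\STATE Add $\mincut(\calE)$ as a candidate.
\ENDFOR
\ENDFOR
\STATE Release the degrees of $G'$ to the notes. Discard from $G'$ each vertex whose estimate exceeds $3\Delta/8$.
\ENDFOR
\STATE For each candidate, publicly release the size of each side and the number of edges of $G$ it cuts.
\STATE Among candidates with both estimated sides at least $\gamma N/4$, return one with the smallest estimated cut. If there is none, stop.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:cut}
\dpcut{} consists of $O(\log^7n)$ stable rounds. Any cut it returns has at least $\gamma m/5$ vertices on each side. Let $D\ge2\rho^2\Lambda^4\sqrt{\dmax}$ be any power of two. With high probability, either $m\le\rho\Lambda^2$ and the algorithm stops, or it returns a cut of size
\[
O\Big(\sqrt{\log n}\;\bal(G)+\frac{\rho^4\Lambda^9\dmax}D\,m+\rho m+\vol_{3D}(G)\Big).
\]
\end{thm}

\begin{proof}
\emph{Privacy and selection.} Degrees are released with error at most $\rho\sqrt\Delta\le\Delta/16$. So the discarding step always leaves maximum degree at most $\Delta/2$, and it keeps every vertex of degree at most $\Delta/4$. All preconditions therefore hold, and $G'=G$ whenever $\Delta\ge2\dmax$. The size of a side has sensitivity $1$, and the size of a cut has sensitivity $N$. Together with Lemmas~\ref{lem:gauss}, \ref{lem:denoise}, \ref{lem:hint} and~\ref{lem:mincut}, this shows that every round is stable.

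Assume that the algorithm does not stop in its first line, so that $\rho<N/\Lambda^2$ and $m\ge0.9N$. A candidate that passes the final test has sides of size at least $\gamma m/5$. Every candidate with sides of size at least $\gamma m/3$ passes it. Cut sizes are estimated within $O(\rho m)$. It thus suffices to find a candidate with sides of size at least $\gamma m/3$ that obeys the stated bound.

\emph{Parameters.} We may assume $\dmax\ge1$. Let $\Delta,\phi,\psi$ be the least powers of two with
\[
\Delta\ge2\dmax,\qquad\phi\ge8\Big(\frac{\bal(G)}m+\tau\Big),\qquad\psi\ge\Big(11C_\gamma+\frac{2^{17}}\gamma\Big)\sqrt{\ln n}\,\phi+R^3\tau+\frac{\vol_{3D}(G)}m .
\]
A cut of size $O(\psi m)$ obeys the bound. If $D>\Delta$ or $\psi>\Delta$, then $|E|\le\psi m$, and the uniformly random cut works with high probability. Otherwise $(\Delta,D)$ is admissible, and the algorithm tries these parameters with $G'=G$. Let $W$ be the set of vertices of degree at most $\max\{D,\psi/\gamma\}$.

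\emph{Case 1: $|W|\ge\gamma m$.} Let $k$ be the largest class that occurs in $W$. By \eqref{eq:class}, $k\le3\max\{D,\psi/\gamma\}$. The set $\{u:k_u\le k\}$ contains $W$ and has total degree at most $3\psi m/\gamma+\vol_{3D}(G)$. With high probability, its random subset is the required candidate.

\emph{Case 2: $|W|<\gamma m$.} It suffices to show that one repetition succeeds with probability $\Omega(1)$. Let $X$ and $y$ be as in $\hint(\phi)$.

By Lemma~\ref{lem:hint}, the average of $\dist_X$ over the $m^2$ ordered pairs is at least $\frac12$. Since $\dist_X\le4$, at least a $\frac1{16}$ fraction of the pairs have $\dist_X\ge\frac14$. Each such pair satisfies $|y_u-y_w|\ge\frac14$ and $|y_u|,|y_w|\le4$ with probability at least $\frac12$. So with probability at least $\frac1{64}$, at least $m^2/64$ ordered pairs satisfy these inequalities. In that event, one of the $129$ possible values of $t$ has
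\[
|\{y\le t\}|\cdot|\{y\ge t+\tfrac3{16}\}|\ge\frac{m^2}{128\cdot129},
\]
and both of these sets have at least $c_0m$ vertices.

The conclusion of Lemma~\ref{lem:arv} fails with probability at most $\gamma$. By Markov's inequality, so does the bound $Q(y)\le\phi m/\gamma$. With high probability $\|y\|_\infty\le\Lambda/2$ and \denoise{} succeeds. So with probability $\Omega(1)$, all of these events hold and the right $t$ is drawn. Assume that this happens.

Call $u$ \emph{exceptional} if $u\in W$, or $|f_u-y_u|>\frac1{64}$, or $|\hat y_u-y_u|>\frac1{64}$. A vertex outside $W$ is heavy and has degree greater than $\psi/\gamma$. By Lemma~\ref{lem:denoise}, at most $2^{14}\cdot8Q(y)\,\gamma/\psi\le\gamma m$ of these vertices have $|\bar y_u-y_u|>\frac1{128}$. Hence at most $3\gamma m$ vertices are exceptional.

Each of $A_0$ and $A_1$ contains at least $(c_0-3\gamma)m$ non-exceptional vertices. Those in $A_0$ have $f_u\le t+\frac3{64}$, and those in $A_1$ have $f_u\ge t+\frac9{64}$. Let $x^*_u$ be the point of $[0,1]$ nearest to $\frac{64}6(f_u-t-\frac3{64})$. By Lemmas~\ref{lem:hint} and~\ref{lem:arv},
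\[
\calE(x^*)\le11C_\gamma\sqrt{\ln n}\,\phi m+\frac\psi\gamma\cdot3\gamma m\le4\psi m .
\]

By Lemma~\ref{lem:mincut} and Markov's inequality, with probability at least $\frac12$ the candidate $\sigma$ satisfies
\[
\calE(x)+\sum_ud_u|x_u-\sigma_u|\le10C_1\psi m
\]
for some $x\in[0,1]^V$. In particular, it cuts at most $10C_1\psi m$ edges. A non-exceptional $u\in A_j$ with $\sigma_u\ne j$ contributes at least $\frac\psi\gamma(|x_u-j|+|x_u-\sigma_u|)=\psi/\gamma$ to the left side. So there are at most $10C_1\gamma m$ such vertices. Each side of $\sigma$ therefore has at least $(c_0-3\gamma-10C_1\gamma)m=\gamma m$ vertices.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:tree}

Start with the single cluster $V$. At each level, run \dpcut{} on the subgraph induced by each unfinished cluster. If it stops, the cluster is finished. Otherwise, each vertex appends its side to its \emph{address}, and the two sides become clusters. Cluster sizes shrink by a factor of $1-\gamma/5$ or better, so there are $O(\log n)$ levels.

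At the end, pad all addresses with zeros to a fixed length $O(\log n)$, and append to each one the name of its vertex in binary. Output the binary trie $T$ of these strings, with unary nodes contracted. Every step is a convex program of polynomial size or an elementary computation, so the running time is polynomial.

\paragraph{Privacy}
There are $O(\log^8n)$ stable rounds. The tree $T$ is a function of the notes, and $T-v$ is a function of the notes of the vertices other than $v$. Lemma~\ref{lem:compose} gives both privacy claims.

\paragraph{Utility}
We may assume $\dmax\ge1$. Fix a power of two $D\ge D_0:=2\rho^2\Lambda^4\sqrt{\dmax}$. With high probability, Theorem~\ref{thm:cut} holds with this $D$ in every cluster. The complementary event adds $o(1)$ to the expected cost, because every tree costs at most $n^3$.

Finished clusters have at most $\rho\Lambda^2$ vertices, so the edges inside them cost at most $\rho\Lambda^2n^2$. An edge that is cut when the cluster $U$ is split costs $|U|$. Sizes decrease geometrically along each root-to-leaf path, so $\sum_U|U|^2=O(n^2)$. Here and below, $U$ ranges over the clusters that are split. Thus
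\begin{equation}\label{eq:total}
\cost_G(T)\le O\Big(\sqrt{\log n}\sum_U|U|\,\bal(G[U])+\frac{\rho^4\Lambda^9\dmax}D\,n^2+\rho\Lambda^2n^2+\sum_U|U|\,\vol_{3D}(G[U])\Big).
\end{equation}

The first sum is $O(\cost_G^*)$, by the charging argument of \citet{charikar}. To see this, let $T^*$ be an optimal tree. Descend from its root, always to the child containing more vertices of $U$, until at most $2|U|/3$ of them remain. This defines a cut of $G[U]$ with at least $|U|/3$ vertices on each side. Every edge $uw$ of this cut has $|T^*[u\wedge w]|\ge2|U|/3$. Charge $|U|$ to each such edge. The clusters that charge a given edge are nested and shrink geometrically, so its total charge is $O(|T^*[u\wedge w]|)$.

For the last sum, let $U_u$ be the largest split cluster containing $u$ in which $u$ has degree at most $3D$. Let $U_u=\emptyset$ if there is none. The last sum is $O(D\sum_u|U_u|)$. We now choose $D$ in two ways.

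First, take $D\in[D_0,2D_0)$. The last sum is $O(Dn^2)$, so the additive error in \eqref{eq:total} is $\tilde O(n^2\sqrt{\dmax}/\epsilon^2)$.

Second, let $K$ be a large constant and suppose that $\dmin\ge2KD_0$. Take $D$ with $\dmin/(2K)<D\le\dmin/K$. If $U_u\ne\emptyset$, then $u$ has at least $(K-3)D$ edges leaving $U_u$. Each of them costs at least $|U_u|$ in $T$. Hence
\[
D\sum_u|U_u|\le\frac{2}{K-3}\,\cost_G(T).
\]
For $K$ large enough, the last sum contributes at most $\frac12\cost_G(T)$ to the right side of \eqref{eq:total}, and we move it to the left. The remaining additive error is $\tilde O(n^2\dmax/(\epsilon^4\dmin))$. If instead $\dmin<2KD_0$, then $\sqrt{\dmax}/\epsilon^2=\tilde O(\dmax/(\epsilon^4\dmin))$, and the first choice of $D$ already gives this bound. \qed

\section{Conclusion}\label{sec:conclusion}

Hierarchical clustering admits node-level privacy on arbitrary graphs, in polynomial time and with the best known approximation ratio. For constant $\epsilon$, the optimal additive error under joint privacy is $\tilde\Theta(n^{2.5})$ in general and $\tilde\Theta(n^2)$ over nearly regular graphs.

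Several questions remain. Our general upper bound scales as $1/\epsilon^2$, while the lower bound scales as $1/\epsilon$. When $\dmin$ is much larger than $\sqrt{\dmax}$, the upper bound has the factor $\dmax/\dmin$ and the lower bound has its square root. We do not treat pure privacy. Finally, we have not optimized constants or logarithmic factors, and the algorithm is not practical as stated.

\begin{thebibliography}{99}

\bibitem[Aamand et~al.(2025)]{aamand}
A.~Aamand, J.~Y. Chen, M.~Dalirrooyfard, S.~Mitrovi\'c, Y.~Nevmyvaka, S.~Silwal, and Y.~Xu. Breaking the $n^{1.5}$ additive error barrier for private and efficient graph sparsification via private expander decomposition. In \emph{ICML}, 2025.

\bibitem[Arora et~al.(2009)]{arv}
S.~Arora, S.~Rao, and U.~Vazirani. Expander flows, geometric embeddings and graph partitioning. \emph{Journal of the ACM}, 56(2), 2009.

\bibitem[Barak and Steurer(2016)]{baraksteurer}
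B.~Barak and D.~Steurer. Proofs, beliefs, and algorithms through the lens of sum-of-squares. Lecture notes, 2016.

\bibitem[Blocki et~al.(2013)]{bbds}
J.~Blocki, A.~Blum, A.~Datta, and O.~Sheffet. Differentially private data analysis of social networks via restricted sensitivity. In \emph{ITCS}, 2013.

\bibitem[Borgs et~al.(2015)]{bcs}
C.~Borgs, J.~Chayes, and A.~Smith. Private graphon estimation for sparse graphs. In \emph{NeurIPS}, 2015.

\bibitem[Bun et~al.(2014)]{buv}
M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.

\bibitem[Charikar and Chatziafratis(2017)]{charikar}
M.~Charikar and V.~Chatziafratis. Approximate hierarchical clustering via sparsest cut and spreading metrics. In \emph{SODA}, 2017.

\bibitem[Chen et~al.(2023)]{chen}
H.~Chen, V.~Cohen-Addad, T.~d'Orsi, A.~Epasto, J.~Imola, D.~Steurer, and S.~Tiegel. Private estimation algorithms for stochastic block models and mixture models. In \emph{NeurIPS}, 2023.

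\bibitem[Cohen-Addad et~al.(2019)]{ckmm}
V.~Cohen-Addad, V.~Kanade, F.~Mallmann-Trenn, and C.~Mathieu. Hierarchical clustering: Objective functions and algorithms. \emph{Journal of the ACM}, 66(4), 2019.

\bibitem[Dalirrooyfard et~al.(2023)]{dmn}
M.~Dalirrooyfard, S.~Mitrovi\'c, and Y.~Nevmyvaka. Nearly tight bounds for differentially private multiway cut. In \emph{NeurIPS}, 2023.

\bibitem[Dasgupta(2016)]{dasgupta}
S.~Dasgupta. A cost function for similarity-based hierarchical clustering. In \emph{STOC}, 2016.

\bibitem[Deng et~al.(2025)]{deng}
C.~Deng, J.~Gao, J.~Upadhyay, C.~Wang, and S.~Zhou. On the price of differential privacy for hierarchical clustering. arXiv:2504.15580, 2025.

\bibitem[Dwork and Roth(2014)]{dworkroth}
C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4), 2014.

\bibitem[Eli\'a\v{s} et~al.(2020)]{elias20}
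M.~Eli\'a\v{s}, M.~Kapralov, J.~Kulkarni, and Y.~T. Lee. Differentially private release of synthetic graphs. In \emph{SODA}, 2020.

\bibitem[Eli\'a\v{s} et~al.(2026)]{elias26}
M.~Eli\'a\v{s}, G.~Kamath, J.~Kulkarni, G.~Z. Li, J.~Liu, S.~Mahabadi, P.~Peng, J.~Tarnawski, H.~Xu, and Z.~Zou. Polynomial-time differentially private synthetic graph release with nearly-linear additive error. arXiv:2611.06670, 2026.

\bibitem[Fan et~al.(2026)]{fan}
C.~Fan, J.~Liu, P.~Peng, H.~Xu, and Z.~Zou. Private approximation of graph spectra and cuts via spectral amplifiers. arXiv:2607.18846, 2026.

\bibitem[Gallo et~al.(1989)]{ggt}
G.~Gallo, M.~D. Grigoriadis, and R.~E. Tarjan. A fast parametric maximum flow algorithm and applications. \emph{SIAM Journal on Computing}, 18(1), 1989.

\bibitem[Hochbaum(2001)]{hochbaum}
D.~S. Hochbaum. An efficient algorithm for image segmentation, Markov random fields and related problems. \emph{Journal of the ACM}, 48(4), 2001.

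\bibitem[Hsu et~al.(2014)]{hsu}
J.~Hsu, Z.~Huang, A.~Roth, T.~Roughgarden, and Z.~S. Wu. Private matchings and allocations. In \emph{STOC}, 2014.

\bibitem[Imola et~al.(2023)]{imola}
J.~Imola, A.~Epasto, M.~Mahdian, V.~Cohen-Addad, and V.~Mirrokni. Differentially-private hierarchical clustering with provable approximation guarantees. arXiv:2302.00037, 2023.

\bibitem[Imola et~al.(2026)]{ipr}
J.~Imola, R.~Pagh, and L.~Retschmeier. Lower bounds for private graph optimization problems using reconstruction attacks. arXiv:2609.10877, 2026.

\bibitem[Kasiviswanathan et~al.(2013)]{knrs}
S.~P. Kasiviswanathan, K.~Nissim, S.~Raskhodnikova, and A.~Smith. Analyzing graphs with node differential privacy. In \emph{TCC}, 2013.

\bibitem[Kearns et~al.(2014)]{kearns}
M.~Kearns, M.~Pai, A.~Roth, and J.~Ullman. Mechanism design in large games: Incentives and privacy. In \emph{ITCS}, 2014.

\bibitem[Klopp and Zadik(2026)]{klopp}
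O.~Klopp and I.~Zadik. Node-private community detection in stochastic block models. arXiv:2604.09078, 2026.

\bibitem[Liu and Meng(2026)]{liumeng}
C.~Liu and B.~Meng. Tight bounds for differentially private cut release. arXiv:2611.19538, 2026.

\bibitem[Marchis et~al.(2026a)]{marchis1}
L.~Marchis, E.~D'souza, T.~Fl\'idr, and P.-L. Loh. Node-private community estimation in stochastic block models: Tractable algorithms and lower bounds. arXiv:2605.15943, 2026.

\bibitem[Marchis et~al.(2026b)]{marchis2}
L.~Marchis, O.~Klopp, P.-L. Loh, and I.~Zadik. Near-optimal node-private community estimation in polynomial-time. arXiv:2607.09441, 2026.

\bibitem[Peter et~al.(2024)]{ptu}
N.~Peter, E.~Tsfadia, and J.~Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. In \emph{COLT}, 2024.

\bibitem[Tardos(2008)]{tardos}
G.~Tardos. Optimal probabilistic fingerprint codes. \emph{Journal of the ACM}, 55(2), 2008.

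\end{thebibliography}

\appendix

\section{Omitted proofs from Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Fact~\ref{fact:standard}}

Let $G_0$ be a uniformly random partition of $V$ into cliques of size $\Delta+1$. Every such graph has optimal cost at most $n\Delta^2$. Let $(u,w)$ be an independent uniform pair of distinct vertices. In any tree $T$, we have $|T[u\wedge w]|>n/2$ with probability at least $\frac12$.

If $u$ and $w$ are adjacent in $G_0$, let $G_1=G_0$. Otherwise, obtain $G_1$ by exchanging $u$ with a random neighbor of $w$. Then $G_1$ is again a uniform partition into cliques, and $uw$ is a uniform edge of it. Only edges at two vertices have changed. Let $p$ be the probability that $|T[u\wedge w]|>n/2$ for $T=\calA(G_1)$. Group privacy gives $\frac12\le e^{2\epsilon}p+(1+e^\epsilon)\delta$, so $p\ge e^{-2\epsilon}/4$. The expected cost on $G_1$ is at least $\frac{n\Delta}2\cdot\frac n2\cdot p$. \qed

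\section{Omitted proofs from Section~\ref{sec:alg}}\label{app:alg}

\subsection{Proof of Lemma~\ref{lem:compose}}

Let $G$ and $G'$ differ at $v$. The \emph{view} is the public string together with the notes of the vertices other than $v$. Consider a state for $G$ and a state for $G'$ that have the same view and meet the preconditions of the next round. They become identical when $v$ is deleted. By stability, applied twice, the next additions to the view are $(2\epsilon_0,4\delta_0)$-close.

Conditioned on the view so far, the next addition in either execution is a mixture over the note of $v$. Every component of one mixture is close to every component of the other, so the mixtures are close. If a view cannot occur in one of the executions, we define that execution's conditional law to equal the other's. This does not change its distribution. Basic composition now gives the first claim. The second follows in the same way, taking the view to include all notes. \qed

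\subsection{Proof of Lemma~\ref{lem:gauss}}

(a) Gaussian noise of standard deviation at least $\sigma_0=B\sqrt{2\ln(10/\delta_0)}/\epsilon_0$ makes the two outputs $(\epsilon_0,\delta_0/8)$-close. We have $\rho B\ge\sigma_0\ln(n/\delta_0)$, which gives the first claim. For a release, use standard deviation $\sigma_0$ and clip each noise variable to $[-\rho B,\rho B]$. This changes each law by at most $\delta_0/8$ in total variation, so the outputs are $(\epsilon_0,\delta_0)$-close.

(b) The hypothesis forces every $\lambda_i$ into $[\frac12,2]$, where $\lambda-1-\ln\lambda\ge(\lambda-1)^2/4$. Hence $\sum_i(\nu_i-1)^2\le16\rho^{-2}$ both for $\nu_i=\lambda_i$ and for $\nu_i=1/\lambda_i$. Under either Gaussian, the logarithm of its density divided by the other density is distributed as
\[
\frac12\sum_i\big((\nu_i-1)g_i^2-\ln\nu_i\big)
\]
for one of these two choices of $\nu$, where the $g_i$ are independent standard normals. The mean is $O(\rho^{-2})$. By Bernstein's inequality for subexponential variables, the sum exceeds its mean by more than $O(\rho^{-1}\ln(1/\delta_0))$ with probability at most $\delta_0$. By the choice of $\rho$, these two quantities add up to at most $\epsilon_0$. \qed

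\subsection{Proof of Lemma~\ref{lem:arv}}\label{app:arv}

This is the chaining argument of \citet{arv}, in the form presented by \citet{baraksteurer}. Let $b=\gamma^2/1024$, $K=\lceil\sqrt{\ln n}\rceil$ and $r=b^2/K$. Let $M$ be a maximal matching among the pairs with $\dist_X(u,w)\le r$ and $|y_u-y_w|\ge\frac1{64}$, chosen greedily in a fixed order. The vectors $y$ and $-y$ give the same matching. So each $u$ is the lower end of a matched pair, and the upper end of one, with the same probability $p_u$.

Define
\[
Y_u^k=\max\{y_w-y_u:\dist_X(u,w)\le kr\}.
\]
This is a maximum of at most $n$ centered Gaussians, each of variance at most $kr$. Therefore $0\le\E Y_u^k\le\sqrt{2kr\ln n}$. By the Gaussian Poincar\'e inequality, its variance is at most $kr$.

If $u$ is matched to $w$ and $y_u<y_w$, the triangle inequality gives $Y_u^{k+1}\ge Y_w^k+\frac1{64}$. Sum this over $M$ and take expectations. The covariance of $Y^k_u$ with any indicator is at most $\sqrt{kr}$ in absolute value. So for $0\le k<K$,
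\[
\sum_up_u\E Y_u^{k+1}\ge\sum_up_u\E Y_u^k+\frac{\E|M|}{64}-2m\sqrt{Kr}.
\]
Summing over $k$ gives
\[
\frac{\E|M|}{64}\le2m\sqrt{Kr}+m\sqrt{\frac{2r\ln n}K}\le4bm .
\]

Remove the matched vertices and the vertices with $|y_u|>2/\gamma$. The expected number removed is at most $512bm+\gamma^2m/4\le\gamma^2m$. With probability at least $1-\gamma$, at most $\gamma m$ vertices are removed. Let $S$ be the remaining set, and let $\kappa=4/(\gamma r)=O_\gamma(\sqrt{\ln n})$. By maximality of $M$, all $u,w\in S$ satisfy $|y_u-y_w|\le\frac1{64}+\kappa\,\dist_X(u,w)$. Put
\[
f_u=\min_{w\in S}\big(y_w+\kappa\,\dist_X(u,w)\big).
\]
Then $f$ is $\kappa$-Lipschitz with respect to $\dist_X$, and $y_u-\frac1{64}\le f_u\le y_u$ for $u\in S$. \qed

\subsection{Proof of Corollary~\ref{cor:standard}}

Run the algorithm of Theorem~\ref{thm:main} with $\epsilon=1$. Let $o_u\in\{0,1\}^\ell$ be the padded addresses, where $\ell=O(\log n)$. Before building the trie, replace each address by a uniformly random string, independently and with probability $n^{-4}$. With probability at least $1-n^{-3}$ nothing changes, so the expected cost grows by at most $1$.

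Let $G$ and $G'$ differ at $v$, and let $S$ be a set of trees. Let $F(o_{-v})$ be the probability that the output lies in $S$ when the other addresses before replacement are $o_{-v}$ and the address of $v$ is uniform. Whatever $o_v$ is,
\[
n^{-4}F(o_{-v})\le\Pr[S\mid o]\le\min\{1,2^\ell F(o_{-v})\}.
\]
By Lemma~\ref{lem:compose}, the two laws of $o_{-v}$ are $(1,\delta)$-close. Therefore
\[
\Pr_G[S]\le\E_G\min\{1,2^\ell F\}\le e\,2^\ell\,\E_{G'}F+\delta\le e\,2^\ell n^4\Pr_{G'}[S]+\delta .
\]
Since $\ln(e\,2^\ell n^4)=O(\log n)$, the algorithm is $(O(\log n),\delta)$-node DP. \qed

\end{document}
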